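\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assmpt}{Assumption}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\UU}{\mathcal{U}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{On the Minimal Order of Resilient Linear Observers with Static Decoders: From Security Indices to Compressed Observer Banks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A discrete-time linear plant with $n$ states, $p$ sensors, and bounded noise is considered, where a fixed set of at most $q$ sensors is attacked. The estimator consists of a linear, possibly time-varying observer and a memoryless decoder that reads only the observer state. The least order giving an attack-independent error bound is determined exactly, for every plant and every decay rate that is not the modulus of an eigenvalue. It is expressed through a hierarchy of security indices and is at most $(2q+1)n$ whenever such an estimator exists. For generic plants with $p\ge4q$ it is below $2n+2q$, whereas the bank of partial observers has order $np$. Periodic gains always attain the minimum, and constant gains do so generically. For nonderogatory dynamics, at most $n$ further states allow decoding in polynomial time.
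\end{abstract}

\noindent
{\em Notation:} We write $[p]:=\{1,\dots,p\}$. Norms are Euclidean or induced, and $\RR(M)$, $\NN(M)$, and $M^\dagger$ are the range, null space, and pseudoinverse of $M$. For subspaces $E_1,\dots,E_p$ and $\Gamma\subset[p]$, let $E_\Gamma:=\sum_{i\in\Gamma}E_i$. If a matrix has one block of rows (or columns) for each sensor, the subscript $\Gamma$ keeps the blocks indexed by $\Gamma$. A square matrix is {\em nonderogatory} if each eigenvalue has geometric multiplicity one. A property is {\em generic} if it holds outside the zero set of a nonzero polynomial. Finitely many generic properties hold simultaneously with probability one for parameters drawn from a density. The letter $c$ denotes constants that may depend on the plant and the design, but not on time or on any signal.

%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%

When some sensors of a control system report arbitrary values, the state can still be recovered if the measurements are sufficiently redundant \cite{Fawzi14,Shoukry16,Chong15}. This protection costs computation and memory. The present paper asks how much memory is needed.

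Consider the plant
\begin{align}\label{eq:plant}
\begin{split}
x(k+1)&=Ax(k)+Bu(k)+d(k),\\
\bar y(k)&=Cx(k)+w(k)+a(k),
\end{split}
\end{align}
with state $x\in\R^n$, known input $u$, and measurement $\bar y\in\R^p$. The disturbance $d$, the noise $w$, and the attack $a$ satisfy the following assumptions, where $q\ge1$ is given.

\begin{assmpt}\label{ass:bdd}
$\|d(k)\|\le d_{\max}$ and $|w_i(k)|\le w_{\max}$ for all $k\ge0$ and $i\in[p]$.
\end{assmpt}

\begin{assmpt}\label{ass:sparse}
There is an unknown $\Gamma_0\subset[p]$ with $|\Gamma_0|\le q$ such that $a_i(k)=0$ for all $k\ge0$ and $i\notin\Gamma_0$.
\end{assmpt}

An estimator of {\em order} $N$ consists of an observer and a decoder,
\begin{align}\label{eq:est}
\begin{split}
\xi(k+1)&=f_k(\xi(k),u(k),\bar y(k)),\quad \xi(0)=0\in\R^N,\\
\hat x(k)&=\DD_k(\xi(k)).
\end{split}
\end{align}

\begin{defn}\label{def:res}
The estimator \eqref{eq:est} is {\em regular} if either\\
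(L) every $f_k$ is linear and the $\DD_k$ are arbitrary, or\\
(S) every $f_k$ is differentiable and every $\DD_k$ is locally Lipschitz.\\
For $0<\beta<1$, an estimator is {\em $\beta$-resilient} if there is $\kappa$ such that
\begin{equation}\label{eq:goal}
\|\hat x(k)-x(k)\|\le\kappa\,\delta(k),\quad\forall k\ge0,
\end{equation}
where $\delta(k):=\beta^k\|x(0)\|+d_{\max}+w_{\max}$, for all $x(0)$, all $u$, all $d_{\max},w_{\max}\ge0$, and all signals satisfying Assumptions \ref{ass:bdd} and \ref{ass:sparse}.
\end{defn}

Lee, Shim, and Eun \cite[Theorem 5]{Lee19} proved a bound of the form \eqref{eq:goal} for plants that are {\em $2q$-redundant observable}, that is, observable from every set of $p-2q$ sensors. They run one linear partial observer per sensor, followed by a decoder tuned to bounds on the noise and the initial error. The order is $\sum_i\nu_i\le np$, where $\nu_i$ is the rank of the observability matrix of sensor $i$, in place of the $n\binom pq$ or more states of earlier banks \cite{Chong15}. Other work weakened the hypothesis to detectability \cite{Nakahira18,Lee22} and made decoding cheaper \cite{JGLee20,Mao22,Li23,Kim25}, in particular polynomial for nonderogatory $A$. These schemes still keep an estimate or a window of data for each sensor or each subset of sensors. We know of no earlier determination of the least possible order.

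The main result, Theorem \ref{thm:main}, determines it for regular estimators. Let $\beta$ not be the modulus of an eigenvalue of $A$, and call a mode slow if its eigenvalue has modulus above $\beta$. Let $\alpha_j$ be the least number of sensors that respond to a $j$-dimensional subspace of slow initial states. A regular $\beta$-resilient estimator exists if and only if all $\alpha_j$ exceed $2q$, and then the least order is
\begin{equation}\label{eq:formula}
N^*=n_\beta+2qm,\qquad m=\max_j\left\lceil\frac{j}{\alpha_j-2q}\right\rceil .
\end{equation}
Here $n_\beta\le n$ counts the modes that are slow or reachable from $u$, and $m=0$ if no mode is slow.

This improves \cite[Theorem 5]{Lee19} in several respects. First, $N^*$ never exceeds $\sum_i\nu_i$, and it is at most $(2q+1)n$ however large $p$ is. It is below $2n+2q$ when $\alpha_1\ge4q$. This covers nonderogatory $A$ with generic $C$ and $p\ge4q$, where $\sum_i\nu_i=np$. Second, no regular estimator does better. Third, as in \cite{Nakahira18,Lee22}, redundancy is required only of the slow modes. The decoder also needs no bounds on the noise or the initial state. Finally, for nonderogatory $A$, the polynomial decoding time of \cite{JGLee20,Mao22,Li23} is obtained at order at most $N^*+n$.

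The result has the following limits. As in \cite{Lee19}, the order counts state variables and not stored gains. The constant $\kappa$ is computable from the design, but it is not optimized and may exceed that of \cite{Lee19}. For general $A$ the decoder examines $\binom pq$ subsets. The lower bound does not cover decoders that read $\bar y(k)$ directly, or nonsmooth updates such as the switching observers of \cite{An18,Ma22}, which search through sensor subsets over time (see Remark \ref{rem:scope}).

Several tools are borrowed. The $\alpha_j$ are Wei's generalized Hamming weights \cite{Wei91}, applied blockwise to the observability matrix. The lower bound is of Singleton type; related bounds for codes with support constraints appear in \cite{Halbawi15}. The design uses Luenberger's observer equation \cite{Luenberger64}, Rado's theorem \cite{Rado42}, and generic projection of a union of subspaces \cite{Lu08}. The fast decoder uses the GM-MDS theorem \cite{Lovett18,Yildiz19} and the error locator method \cite{Peterson60}.

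Section \ref{sec:static} treats a static coding problem. Section \ref{sec:lower} proves the lower bound, and Section \ref{sec:design} constructs the estimators. Examples and conclusions are given in Sections \ref{sec:ex} and \ref{sec:con}.

%%%%%%%%%%%%%%%%%%%%%%
\section{Static Error Correction for Compressed Vector}\label{sec:static}
%%%%%%%%%%%%%%%%%%%%%%

In \cite{Lee19}, each sensor owns a block of coordinates of the observer state. Here it owns a subspace, and the subspaces of different sensors need not be independent. Let $T$ be a linear map from a finite-dimensional space $X$ to $\R^N$, and let $E_1,\dots,E_p\subset\R^N$ be subspaces. The problem is to recover $z\in X$ from
\begin{equation}\label{eq:static}
\zeta=Tz+e+v,\qquad e\in E_{\Gamma_0},\quad|\Gamma_0|\le q,
\end{equation}
where $v$ is noise and $e$ may be arbitrarily large.

\subsection{Error Correctability and a Dimension Bound}

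\begin{defn}
The pair $(T,E)$ is {\em $q$-error correctable} if $Tz\in E_\Gamma$ and $|\Gamma|\le2q$ imply $z=0$.
\end{defn}

If few sensors carry a large subspace of $X$, then some $2q$ of them must occupy a large part of $\R^N$.

\begin{lem}\label{lem:greedy}
Let $(T,E)$ be $q$-error correctable, and let $TV\subset E_J$ for a nonzero subspace $V\subset X$ and some $J\subset[p]$. Then $|J|>2q$ and
\[
N\ge\dim X+2q\left\lceil\frac{\dim V}{|J|-2q}\right\rceil .
\]
\end{lem}

\begin{proof}
The inequality $|J|>2q$ follows from the definition. Add the subspaces $E_i$, $i\in J$, one at a time, always choosing one that increases the dimension of the sum the most. Let $g_l$ be the $l$-th increment. The contribution of a given $E_i$ cannot grow when the current sum grows, so $g_1\ge g_2\ge\cdots$.

Let $\Gamma$ consist of the first $2q$ indices chosen. By correctability, $T$ is injective and $TX\cap E_\Gamma=\{0\}$. Since $TV\oplus E_\Gamma\subset E_J$,
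\[
\dim V\le\sum_{l>2q}g_l\le(|J|-2q)\,g_{2q}.
\]
Also $N\ge\dim X+\dim E_\Gamma\ge\dim X+2q\,g_{2q}$. The claim follows because $g_{2q}$ is an integer.
\end{proof}

\subsection{Compression and Reconstruction Scheme}

Let $G_1,\dots,G_p$ be matrices with $s\ge1$ columns, and let $U_i$ be the row space of $G_i$. For a subspace $V\subset\R^s$ and $j\in[s]$, define
\begin{equation}\label{eq:alpha}
J(V):=\{i:G_iV\ne\{0\}\},\quad \alpha_j:=\min_{\dim V=j}|J(V)|.
\end{equation}
Clearly $\alpha_1\le\dots\le\alpha_s\le p$. For the rest of this section, assume $\alpha_1>2q$ and define $m$ by \eqref{eq:formula}. Thus $m$ is the least integer such that
\begin{equation}\label{eq:hall}
\dim V\le m\,(|J(V)|-2q),\quad\forall V\ne\{0\}.
\end{equation}
A matrix $\Theta\in\R^{pm\times s}$ with row blocks $\Theta_i\in\R^{m\times s}$ is called {\em admissible} if the rows of each $\Theta_i$ lie in $U_i$.

We use Rado's theorem in its defect form \cite{Rado42}, \cite[Sec.~11.2]{Oxley11}: if finite-dimensional subspaces $W_1,\dots,W_l$ satisfy
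\begin{equation}\label{eq:rado}
\dim\textstyle\sum_{j\in I}W_j+l-|I|\ge s,\quad\forall I\subset[l],
\end{equation}
then one vector can be chosen from each $W_j$ so that the chosen vectors have rank at least $s$.

\begin{lem}\label{lem:compress}
(i) For each $\Lambda\subset[p]$ with $|\Lambda|=p-2q$, there is an admissible $\Theta$ such that $\Theta_\Lambda$ has rank $s$.\\
(ii) Suppose that $\Theta_\Lambda$ has rank $s$ for all such $\Lambda$. For generic $M=[M_1~\cdots~M_p]$ with $M_i\in\R^{(s+2qm)\times m}$, the pair given by $T=M\Theta$ and $E_i=\RR(M_i)$ is $q$-error correctable.
\end{lem}

\begin{proof}
(i): Apply Rado's theorem to $m$ copies of each $U_i$, $i\in\Lambda$. Given a set $I$ of copies, let $\Lambda'$ be the set of sensors represented in $I$, and let $V:=\bigcap_{i\in\Lambda'}\NN(G_i)$, with $V=\R^s$ if $I$ is empty. The copies in $I$ span a space of dimension $s-\dim V$, so \eqref{eq:rado} holds if $V=\{0\}$. Otherwise, since $J(V)\cap\Lambda\subset\Lambda\setminus\Lambda'$, the number of copies outside $I$ is at least
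\[
m|\Lambda\setminus\Lambda'|\ge m(|J(V)|-2q)\ge\dim V,
\]
and \eqref{eq:rado} holds again.

(ii): Let $|\Gamma|=2q$, and let $I_\Gamma$ consist of the corresponding column blocks of the identity of size $pm$. The matrix $[\Theta~~I_\Gamma]$ has full column rank $s+2qm$, because $\Theta_{[p]\setminus\Gamma}$ has rank $s$. Hence $\det[M\Theta~~M_\Gamma]=\det(M[\Theta~~I_\Gamma])$ is a nonzero polynomial in $M$. For generic $M$ none of these finitely many determinants vanishes, which gives correctability.
\end{proof}

Correctability yields an error bound that does not depend on $e$.

\begin{prop}\label{prop:dec}
Let $X=\R^s$, let $(T,E)$ be $q$-error correctable, and put
\[
\rho(T,E):=\min_{|\Gamma|=2q}\ \min_{\|z\|=1}\operatorname{dist}(Tz,E_\Gamma)>0 .
\]
For the measurement \eqref{eq:static}, the following hold:\\
(i) if $(\hat z,\hat e)$ minimizes $\|\zeta-T\hat z-\hat e\|$ over $\hat z\in\R^s$ and $\hat e\in\bigcup_{|\Gamma|=q}E_\Gamma$, then $\|\hat z-z\|\le2\|v\|/\rho$;\\
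(ii) there is a globally Lipschitz map $\DD$, depending only on $(T,E)$, such that $\|\DD(\zeta)-z\|\le\|v\|/\rho$.
\end{prop}

\begin{proof}
(i): The pair $(z,e)$ is feasible, so the minimum is at most $\|v\|$. Since $\hat e-e\in E_\Gamma$ for some $|\Gamma|=2q$,
\[
\rho\|\hat z-z\|\le\|T(\hat z-z)+\hat e-e\|\le2\|v\|.
\]
(ii): By the definition of $\rho$, the map $Tz+e\mapsto z$ is well defined and $1/\rho$-Lipschitz on $\bigcup_{|\Gamma|=q}(\RR(T)+E_\Gamma)$. Kirszbraun's theorem \cite{Kirszbraun34} extends it to $\R^N$ with the same Lipschitz constant.
\end{proof}

\subsection{Algebraic Reconstruction Scheme}

Proposition \ref{prop:dec}.(i) requires $\binom pq$ least squares problems. The search can be avoided if $\Theta$ generates a subcode of a Reed--Solomon code.

The GM-MDS theorem \cite{Lovett18,Yildiz19} states the following. Let $Z_1,\dots,Z_K$ be index sets of size $K-1$ such that
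\begin{equation}\label{eq:mds}
|I|+\big|\textstyle\bigcap_{l\in I}Z_l\big|\le K,\quad\emptyset\ne I\subset[K].
\end{equation}
Then the determinant of the coefficient matrix of the polynomials $\phi_l(\lambda):=\prod_{j\in Z_l}(\lambda-\gamma_j)$, $l\in[K]$, is a nonzero polynomial in the $\gamma_j$. The theorem is stated over finite fields. The determinant has integer coefficients, so it is nonzero over $\R$ as well.

\begin{thm}\label{thm:rs}
Suppose that $\alpha_1>2q$ and that $\R^s$ has a basis such that each $\NN(G_i)$ is spanned by some of its vectors. Then there are an admissible $\Theta$ and a matrix $M\in\R^{(s+2qm)\times pm}$ with the following property. From \eqref{eq:static} with $T=M\Theta$ and $E_i=\RR(M_i)$, an estimate with $\|\hat z-z\|\le c\|v\|$ can be computed by $O(q^3m^3+pqm^2)$ arithmetic operations and comparisons.
\end{thm}

\begin{proof}
Use the given basis as coordinates. Then $\Theta$ is admissible if and only if $\Theta_i$ has a zero column wherever $G_i$ has one. Put $\tau:=qm$ and $K:=pm-2\tau$. By \eqref{eq:hall}, $K\ge s$.

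For $l\in[s]$, let $Z_l\subset[pm]$ consist of the row indices of all blocks $i$ for which column $l$ of $G_i$ is zero. For $s<l\le K$, let $Z_l:=\emptyset$. If $\emptyset\ne I\subset[s]$ and $V$ is the coordinate subspace indexed by $I$, then \eqref{eq:hall} gives
\[
\big|\textstyle\bigcap_{l\in I}Z_l\big|=pm-m|J(V)|\le K-|I|.
\]
For every other nonempty $I\subset[K]$ the intersection is empty. Thus \eqref{eq:mds} holds, and it still holds after each $Z_l$ is padded to size $K-1$ with new indices used in no other set.

By the GM-MDS theorem, there are distinct real $\gamma_j$ for which the $\phi_l$ are linearly independent. The matrix $\Theta:=[\phi_l(\gamma_j)]_{j\in[pm],\,l\in[s]}$ is admissible. It has rank $s$ because $\deg\phi_l<pm$. Define $H\in\R^{2\tau\times pm}$ by
\[
H_{rj}:=\gamma_j^{\,r}\prod_{j'\in[pm]\setminus\{j\}}(\gamma_j-\gamma_{j'})^{-1},\quad0\le r<2\tau .
\]
By Lagrange interpolation, $\sum_jH_{0j}P(\gamma_j)=0$ for every polynomial $P$ of degree at most $pm-2$. This applies to $\lambda^r\phi_l(\lambda)$, so $H\Theta=0$.

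Let $M$ be $\Theta^\dagger$ stacked on $H$. Write $e=M\varepsilon$, where $\varepsilon$ has at most $\tau$ nonzero entries. With $v=(v',v'')$, the two parts of $\zeta$ are
\[
\zeta'=z+\Theta^\dagger\varepsilon+v',\qquad h=H\varepsilon+v''.
\]
The decoder has three steps.
\begin{enumerate}
\item Find a nonzero $\sigma(\lambda)=\sum_{l=0}^\tau\sigma_l\lambda^l$ with $\sum_l\sigma_lh_{r+l}=0$ for $0\le r<\tau$. These are $\tau$ homogeneous equations in $\tau+1$ unknowns.
\item Let $\Omega\subset[pm]$ consist of $\tau$ indices with the smallest values of $|\sigma(\gamma_j)|$, and let $H_\Omega$ be the corresponding columns of $H$.
\item Let $\hat\varepsilon$ equal $H_\Omega^\dagger h$ on $\Omega$ and zero elsewhere. Return $\hat z:=\zeta'-\Theta^\dagger\hat\varepsilon$.
\end{enumerate}
The cost is $O(\tau^3+pm\tau)$.

For the analysis, scale the coefficient vector of $\sigma$ to unit norm. Step 1 gives
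\[
\sum_jH_{rj}\,\varepsilon_j\sigma(\gamma_j)=-\sum_l\sigma_lv''_{r+l},\quad0\le r<\tau .
\]
Any $\tau$ columns of the first $\tau$ rows of $H$ form a nonsingular scaled Vandermonde matrix. Since $\varepsilon$ has at most $\tau$ nonzero entries, $|\varepsilon_j\sigma(\gamma_j)|\le c\|v\|$ for all $j$.

By compactness, there is $\eta>0$ such that every polynomial of degree at most $\tau$ with a unit coefficient vector has modulus at least $\eta$ somewhere on any set of $\tau+1$ nodes. For $j\notin\Omega$, the largest modulus of $\sigma$ on the nodes indexed by $\Omega\cup\{j\}$ is attained at $\gamma_j$. Hence $|\sigma(\gamma_j)|\ge\eta$ and $|\varepsilon_j|\le c\|v\|/\eta$. Finally, $H_\Omega$ has full column rank, so
\[
\hat\varepsilon_\Omega-\varepsilon_\Omega=H_\Omega^\dagger(H_{\Omega^c}\varepsilon_{\Omega^c}+v'').
\]
Thus $\|\hat\varepsilon-\varepsilon\|$, and with it $\|\hat z-z\|$, is at most a constant times $\|v\|$. The constants are uniform because there are finitely many index sets.
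\end{proof}

%%%%%%%%%%%%%%%%%%%%%%
\section{Characterization of the Required Order}\label{sec:lower}
%%%%%%%%%%%%%%%%%%%%%%

\subsection{A Hierarchy of Security Indices}

From now on, $\beta\in(0,1)$ is not the modulus of an eigenvalue of $A$. A change of coordinates affects only $\kappa$, so we may take $x=(z,x_f)$ and
\begin{align}\label{eq:split}
\begin{split}
z(k+1)&=Sz(k)+B_zu(k)+d_z(k),\\
x_f(k+1)&=A_fx_f(k)+B_fu(k)+d_f(k),\\
\bar y(k)&=C_zz(k)+C_fx_f(k)+w(k)+a(k).
\end{split}
\end{align}
The eigenvalues of $S\in\R^{s\times s}$ have modulus above $\beta$, and those of $A_f$ have modulus below $\beta$. Let $n_c$ be the dimension of the reachable subspace of $(A_f,B_f)$, and put $n_\beta:=s+n_c$.

Let $t_i$ be row $i$ of $C_z$, and let $G_i$ be the observability matrix of $(S,t_i)$. Define $J(V)$ and $\alpha_j$ by \eqref{eq:alpha}. When $s=n$, the number $\alpha_1$ is the dynamic security index of the plant \cite[Proposition 5]{Lee19}.

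\begin{assmpt}\label{ass:red}
Either $s=0$ or $\alpha_1>2q$.
\end{assmpt}

This says that $(S,C_z)$ is $2q$-redundant observable. It holds for every $\beta$ if $(A,C)$ is $2q$-redundant observable. For $\beta$ close to one, it is the detectability condition of \cite{Nakahira18,Lee22}.

Under Assumption \ref{ass:red}, define $m$ and $N^*$ by \eqref{eq:formula}, with $m=0$ if $s=0$. For $s\ge1$, the inequalities $\alpha_1\le\alpha_j\le p$ give
\begin{equation}\label{eq:mbounds}
\left\lceil\frac{s}{p-2q}\right\rceil\le m\le\left\lceil\frac{s}{\alpha_1-2q}\right\rceil\le s .
\end{equation}
Hence $N^*\le(2q+1)n$, and $N^*<2n+2q$ if $\alpha_1\ge4q$.

\subsection{Lower Bound for Regular Estimators}

Fix a regular $\beta$-resilient estimator and a time $k$. Let $\Psi$ map the data $(u,\bar y)$ on $\{0,\dots,k-1\}$ to $\xi(k)$. Let $\Psi'$ be the derivative of $\Psi$ at zero, which is $\Psi$ itself in case (L).

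Let $E_i$ be the image under $\Psi'$ of the data in which $u=0$ and $\bar y_j=0$ for all $j\ne i$. Let $T(x(0),u):=\Psi'(u,Cx)$, where $x(\cdot)$ is the trajectory of \eqref{eq:plant} with $d=0$. The map $T$ is linear.

\begin{lem}\label{lem:collide}
If $T(x(0),u)\in E_\Gamma$ and $|\Gamma|\le2q$, then $\|x(k)\|\le\kappa\beta^k\|x(0)\|$.
\end{lem}

\begin{proof}
Split $\Gamma$ into two sets of size at most $q$. Then $T(x(0),u)=\Psi'(0,a''-a')$ for attacks $a'$ and $a''$ that each satisfy Assumption \ref{ass:sparse}. The data $\omega':=(u,Cx+a')$ and $\omega'':=(0,a'')$ therefore satisfy $\Psi'\omega'=\Psi'\omega''$.

For $\epsilon>0$, the data $\epsilon\omega'$ arise from the trajectory $\epsilon x(\cdot)$, and $\epsilon\omega''$ from the zero trajectory, both without noise. By \eqref{eq:goal}, $\DD_k(\Psi(\epsilon\omega''))=0$ and
\[
\|\DD_k(\Psi(\epsilon\omega'))-\epsilon x(k)\|\le\epsilon\kappa\beta^k\|x(0)\| .
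\]
In case (L), the two observer states are equal, and so are the two estimates. In case (S), the observer states tend to $\Psi(0)$ and differ by $o(\epsilon)$, so the estimates differ by $o(\epsilon)$. Divide by $\epsilon$ and let $\epsilon\to0$.
\end{proof}

\begin{thm}\label{thm:lower}
If a regular $\beta$-resilient estimator of order $N$ exists, then Assumption \ref{ass:red} holds and $N\ge N^*$.
\end{thm}

\begin{proof}
Choose an $n_c$-dimensional space $\UU$ of input sequences of length $n$ on which the $n$-step reachability map of $(A_f,B_f)$ is injective. For $k\ge n$, apply these inputs at times $k-n,\dots,k-1$, with $u=0$ before. Restrict $T$ to the space $X$ of pairs $(x(0),u)$ with $x_f(0)=0$ and $u\in\UU$. Then $\dim X=n_\beta$.

On $X$ we have $\|u\|\le c\|x_f(k)\|$ and $\|z(k)-S^kz(0)\|\le c\|u\|$. Hence $\|S^kz(0)\|\le c\|x(k)\|$, with $c$ independent of $k$. If $T(x(0),u)\in E_\Gamma$ and $|\Gamma|\le2q$, Lemma \ref{lem:collide} gives
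\[
\|z(0)\|\le c\,\kappa\,\beta^k\|S^{-k}\|\,\|z(0)\| .
\]
Since $\beta^k\|S^{-k}\|\to0$, we can fix $k$ so large that this forces $z(0)=0$. Lemma \ref{lem:collide} then gives $x(k)=0$, and so $u=0$. Thus $(T,E)$ is $q$-error correctable on $X$. In particular $N\ge n_\beta$, which settles the case $s=0$.

Let $V\subset\R^s$ be a nonzero subspace. If $z(0)\in V$, $x_f(0)=0$, and $u=0$, then the outputs of the sensors outside $J(V)$ vanish identically. Hence $T$ maps this copy of $V$ into $E_{J(V)}$. Applying Lemma \ref{lem:greedy} to every such $V$ gives $\alpha_1>2q$ and $N\ge n_\beta+2qm$.
\end{proof}

\begin{rem}\label{rem:tuned}
In case (L), the decoder may even be tuned to known bounds. Suppose only that, without noise, the error is at most $\kappa\beta^k$ whenever $\|x(0)\|\le1$. The proof of Lemma \ref{lem:collide} gives $\epsilon\|x(k)\|\le2\kappa\beta^k$ whenever $\epsilon\|x(0)\|\le1$. So the lemma holds with $2\kappa$, and Theorem \ref{thm:lower} is unchanged. This covers the bank of \cite{Lee19}, with poles of modulus below $\beta$ and with the minimizer of \cite[Theorem 3]{Lee19} run at every step. Consequently $N^*\le\sum_i\nu_i$ for every $2q$-redundant observable plant.
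\end{rem}

\begin{rem}\label{rem:scope}
The restrictions on the estimator cannot simply be dropped. For $x(k+1)=2x(k)$ with $2q+1$ sensors that each measure $x$, we have $N^*=2q+1$. The nonsmooth update $\hat x(k+1)=2\operatorname{med}_i\bar y_i(k)$ has order one, and the direct estimate $\operatorname{med}_i\bar y_i(k)$ has no state.
\end{rem}

%%%%%%%%%%%%%%%%%%%%%%
\section{Design of Minimal-Order Resilient Estimator}\label{sec:design}
%%%%%%%%%%%%%%%%%%%%%%

Let Assumptions \ref{ass:bdd}--\ref{ass:red} hold. The task is to generate the compressed vector of Section \ref{sec:static} recursively, without storing the contribution of each sensor. To this end all sensors share one pole, and they differ only through periodic gains.

\subsection{Design of the Observer}

The fast state is simulated by
\begin{equation}\label{eq:fast}
\hat x_f(k+1)=A_f\hat x_f(k)+B_fu(k),\quad\hat x_f(0)=0 .
\end{equation}
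This takes $n_c$ states, because $\hat x_f$ stays in the reachable subspace. The spectral radius of $A_f$ is below $\beta$, so $\|\hat x_f(k)-x_f(k)\|\le c\,\delta(k)$. If $s=0$, the design is complete. Let $s\ge1$, and put
\[
\tilde y:=\bar y-C_f\hat x_f=C_zz+\tilde w+a,
\]
where $\tilde w:=w+C_f(x_f-\hat x_f)$ satisfies $\|\tilde w(k)\|\le c\,\delta(k)$.

Choose $0<\mu<\beta$, so that $Q:=(S^s-\mu^sI)^{-1}$ exists. For sequences $b_i(k)\in\R^m$ of period $s$, let $\Theta(k)$ have the row blocks
\begin{equation}\label{eq:theta}
\Theta_i(k):=\sum_{l=0}^{s-1}\mu^{s-1-l}\,b_i(k+l)\,t_iS^lQ .
\end{equation}

\begin{lem}\label{lem:periodic}
(i) $\Theta_i(k+1)S=\mu\Theta_i(k)+b_i(k)t_i$.\\
(ii) For each fixed $k$, every admissible matrix equals $\Theta(k)$ for some choice of the $b_i$.\\
(iii) For generic $b_i$, the matrix $\Theta_\Lambda(k)$ has rank $s$ for all $k$ and all $\Lambda$ with $|\Lambda|=p-2q$.
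\end{lem}

\begin{proof}
(i): The matrices $Q$ and $S$ commute, and the sums in $\Theta_i(k+1)S-\mu\Theta_i(k)$ telescope to
\[
b_i(k+s)t_iS^sQ-\mu^sb_i(k)t_iQ=b_i(k)t_i .
\]
(ii): The rows $t_iS^l$, $0\le l<s$, span $U_i$. This space is invariant under right multiplication by $S$, and $Q$ is an invertible polynomial in $S$. Hence the rows $t_iS^lQ$ also span $U_i$. Their coefficients in \eqref{eq:theta} are arbitrary, because $\mu\ne0$ and $b_i(k),\dots,b_i(k+s-1)$ can be chosen freely.

(iii): Fix $k$ and $\Lambda$. By (ii) and Lemma \ref{lem:compress}.(i), some $s\times s$ minor of $\Theta_\Lambda(k)$ is a nonzero polynomial in the entries of the $b_i$. By periodicity, only finitely many pairs $(k,\Lambda)$ need to be considered.
\end{proof}

Given the $b_i$ and $M=[M_1~\cdots~M_p]\in\R^{(s+2qm)\times pm}$, put
\begin{gather*}
T(k):=M\Theta(k),\qquad E_i:=\RR(M_i),\\
L(k):=[M_1b_1(k)~\cdots~M_pb_p(k)].
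\end{gather*}
The observer for the slow state has order $s+2qm$. It starts from $\zeta(0)=0$ and obeys
\begin{equation}\label{eq:obs}
\zeta(k+1)=\mu\zeta(k)+T(k+1)B_zu(k)+L(k)\tilde y(k).
\end{equation}
Lemma \ref{lem:periodic}.(i) gives $T(k+1)S=\mu T(k)+L(k)C_z$. Substituting \eqref{eq:split}, we obtain
\begin{equation}\label{eq:dyn}
\zeta(k)=T(k)z(k)+e(k)+v(k),
\end{equation}
where $e(0)=0$, $v(0)=-T(0)z(0)$, and
\begin{align*}
e(k+1)&=\mu e(k)+\textstyle\sum_{i\in\Gamma_0}M_ib_i(k)a_i(k),\\
v(k+1)&=\mu v(k)+L(k)\tilde w(k)-T(k+1)d_z(k).
\end{align*}
Since $\mu$ is a scalar, $e(k)$ stays in $E_{\Gamma_0}$ for every attack. The gains are bounded and $\sum_{l<k}\mu^{k-1-l}\delta(l)\le\delta(k)/(\beta-\mu)$, so
\begin{equation}\label{eq:vbound}
\|v(k)\|\le c\,\delta(k).
\end{equation}
These facts hold for every choice of the $b_i$ and $M$.

\subsection{Design of the Decoder}

Choose the $b_i$ as in Lemma \ref{lem:periodic}.(iii). Then choose $M$ so that the conclusion of Lemma \ref{lem:compress}.(ii) holds for each of $\Theta(0),\dots,\Theta(s-1)$. Both choices are generic. The decoder applies Proposition \ref{prop:dec} to \eqref{eq:dyn} and returns $\hat x=(\hat z,\hat x_f)$. This leads to the main result.

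\begin{thm}\label{thm:main}
Consider \eqref{eq:plant} under Assumptions \ref{ass:bdd} and \ref{ass:sparse}, and let $\beta\in(0,1)$ not be the modulus of an eigenvalue of $A$. A regular $\beta$-resilient estimator exists if and only if Assumption \ref{ass:red} holds. In that case the least order, in each of the classes (L) and (S), is
\[
N^*=n_\beta+2qm\le(2q+1)n .
\]
It is attained by the linear periodic observer \eqref{eq:fast}, \eqref{eq:obs}, with a decoder that uses no bounds on $x(0)$, $d$, or $w$.
\end{thm}

\begin{proof}
Necessity and the lower bound are Theorem \ref{thm:lower}. If $s=0$, then \eqref{eq:fast} alone attains the bound. Otherwise the observer has order $n_c+s+2qm=N^*$. Every pair $(T(k),E)$ is $q$-error correctable, and $\rho_0:=\min_k\rho(T(k),E)$ is positive by periodicity. Proposition \ref{prop:dec} gives $\|\hat z(k)-z(k)\|\le2\|v(k)\|/\rho_0$. Together with \eqref{eq:vbound} and the bound on $\hat x_f-x_f$, this proves \eqref{eq:goal}. With the decoder of Proposition \ref{prop:dec}.(ii), the estimator belongs to both classes.
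\end{proof}

\begin{rem}
Suppose that all modes are slow, and let $\bar T$ and $\bar L$ be the largest norms of $T(k)$ and $L(k)$. The recursion for $v$ bounds the estimation error explicitly by
\[
\frac2{\rho_0}\Big(\bar T\mu^k\|x(0)\|+\frac{\bar Td_{\max}+\sqrt p\,\bar Lw_{\max}}{1-\mu}\Big).
\]
The construction uses $m$ only through \eqref{eq:hall}. If the $\alpha_j$ are not known, any integer upper bound on $m$, such as those in \eqref{eq:mbounds}, may be used instead.
\end{rem}

For nonderogatory dynamics, a different choice of the $b_i$ and $M$ removes the search over subsets.

\begin{thm}\label{thm:poly}
Let Assumptions \ref{ass:bdd}--\ref{ass:red} hold with $s\ge1$, and let $S$ be nonderogatory. There is a $\beta$-resilient estimator, not necessarily regular, of order $N^*+s$. With precomputed gains, each of its steps takes a number of arithmetic operations and comparisons that is polynomial in $n$, $p$, and the number of inputs.
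\end{thm}

\begin{proof}
For each real irreducible factor $\pi$ of the characteristic polynomial of $S$, the spaces $\NN(\pi(S)^j)$, $j\ge0$, form a chain. Since $S$ is nonderogatory, every invariant subspace is a direct sum of one member of each chain. Choose a basis adapted to all the chains. Each $\NN(G_i)$ is invariant, so it is spanned by basis vectors. Such a basis is also the starting point of \cite{JGLee20}.

Take $\Theta$ and $M$ from Theorem \ref{thm:rs}. By Lemma \ref{lem:periodic}.(ii), choose the $b_i$ so that $\Theta(0)=\Theta$. Run \eqref{eq:fast} and \eqref{eq:obs}, and store $\hat z$ in $s$ further states, with $\hat z(0)=0$. When $k$ is a positive multiple of $s$, obtain $\hat z(k)$ from $\zeta(k)$ by Theorem \ref{thm:rs}. By \eqref{eq:dyn} and \eqref{eq:vbound}, the error is at most $c\,\delta(k)$ at every multiple of $s$. At other times, put
\[
\hat z(k):=S\hat z(k-1)+B_zu(k-1).
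\]
At most $s-1$ such predictions occur in a row, and $\delta(k-l)\le\beta^{-l}\delta(k)$. Hence \eqref{eq:goal} holds for all $k$. Apart from the decoder, each step consists of matrix-vector products. The cost is polynomial because $m\le n$ and $2q<p$.
\end{proof}

\subsection{Design with Constant Gains}

Let $s\ge1$. For $|\Lambda|=p-2q$, let $O_\Lambda(l)$ be the span of the rows $t_iS^j$ with $i\in\Lambda$ and $0\le j<l$. Let $\nu\le s$ be the least integer such that $\dim O_\Lambda(\nu)=s$ for all these $\Lambda$. A sliding window that determines $z$ despite the attack, as in \cite{Fawzi14}, holds $p\nu$ output samples, and $p\nu\ge s+2q\nu$.

\begin{thm}\label{thm:lti}
Let Assumptions \ref{ass:bdd} and \ref{ass:sparse} hold, and let $s\ge1$.\\
(i) Under Assumption \ref{ass:red}, there is a time-invariant $\beta$-resilient estimator of class (L) and order $n_\beta+2q\nu$.\\
(ii) If $S$ is nonderogatory and $p>2q$, then for generic $C$, Assumption \ref{ass:red} holds and $\nu=m=\lceil s/(p-2q)\rceil$. The estimator in (i) then has the least order $N^*$.
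\end{thm}

\begin{proof}
(i): Choose distinct $\mu_1,\dots,\mu_\nu\in(0,\beta)$. Write $s=r_1+\dots+r_\nu$ with $r_1\ge\dots\ge r_\nu$ and $r_j\in\{\lfloor s/\nu\rfloor,\lceil s/\nu\rceil\}$. For $L_j\in\R^{(r_j+2q)\times p}$, put $T_j:=L_jC_z(S-\mu_jI)^{-1}$. Run \eqref{eq:fast} together with
\[
\zeta_j(k+1)=\mu_j\zeta_j(k)+T_jB_zu(k)+L_j\tilde y(k),\quad j\in[\nu].
\]
Stack the $\zeta_j$ into $\zeta$ and the $T_j$ into $T$. Let $E_i$ be the Cartesian product over $j$ of the spans of the $i$-th columns of the $L_j$. Since $T_jS=\mu_jT_j+L_jC_z$, the relations \eqref{eq:dyn} and \eqref{eq:vbound} follow as before, with $e(k)\in E_{\Gamma_0}$.

By Proposition \ref{prop:dec}, it suffices to make the square matrices
\begin{equation}\label{eq:square}
[\,T~~\diag(L_{1,\Gamma},\dots,L_{\nu,\Gamma})\,],\quad|\Gamma|=2q,
\end{equation}
nonsingular. Their determinants are polynomials in the $L_j$, so each $\Gamma$ may be treated separately.

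Fix $\Gamma$, and let $\Lambda:=[p]\setminus\Gamma$. Let $W_j$ be the span of the rows $t_i(S-\mu_jI)^{-1}$, $i\in\Lambda$. For $P\subset[\nu]$, partial fractions give
\[
\sum_{j\in P}W_j=O_\Lambda(|P|)\prod_{j\in P}(S-\mu_jI)^{-1}.
\]
The increments of $\dim O_\Lambda(l)$ are nonincreasing, because right multiplication by $S$ maps $O_\Lambda(l)/O_\Lambda(l-1)$ onto $O_\Lambda(l+1)/O_\Lambda(l)$.

We claim that $\dim O_\Lambda(l)\ge r_1+\dots+r_l$ for $l\le\nu$. Otherwise one of the first $l$ increments is at most $\lceil s/\nu\rceil-1\le\lfloor s/\nu\rfloor$. Every increment after the $l$-th is then at most $\lfloor s/\nu\rfloor$, which gives the contradiction $\dim O_\Lambda(\nu)<s$.

By the claim, the family with $r_j$ copies of each $W_j$ satisfies \eqref{eq:rado}. Hence there are $Y_j\in\R^{r_j\times p}$, with zero columns on $\Gamma$, such that the matrices $Y_jC_z(S-\mu_jI)^{-1}$ stack to a nonsingular matrix. Let $L_j$ be $Y_j$ stacked on the rows of the identity indexed by $\Gamma$. After a row permutation, \eqref{eq:square} is block triangular, with this nonsingular matrix and an identity on its diagonal.

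(ii): Put $l:=\lceil s/(p-2q)\rceil$, and choose a row $t$ such that $(S,t)$ is observable. If the rows of $C_z$ indexed by $\Lambda$ are $t,tS^l,tS^{2l},\dots$, then $\dim O_\Lambda(l)=s$. This rank condition is therefore generic for each $\Lambda$. So, for generic $C$, Assumption \ref{ass:red} holds and $\nu\le l$. Moreover $l\le m$ by \eqref{eq:mbounds}, and $m\le\nu$ by (i) and Theorem \ref{thm:lower}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%
\section{Examples}\label{sec:ex}
%%%%%%%%%%%%%%%%%%%%%%

\subsection{Three Inertia System}

The free motion of the plant in \cite[Sec.~V]{Lee19} is $\ddot\theta+0.7\dot\theta+137\mathcal L\theta=0$, where $\mathcal L$ is the Laplacian of a path with three nodes. The outputs are $\theta_1$, $\theta_2$, $\theta_3$, $\theta_1-\theta_2$, and $\theta_2-\theta_3$. The sampling time is $1$~ms, and $q=1$. The sampled plant has six distinct eigenvalues, all of modulus above $0.999$. Take $\beta\le0.999$.

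The mode shapes $(1,1,1)$, $(1,0,-1)$, and $(1,-2,1)$ give three invariant planes. They are seen by the sensor sets $\{1,2,3\}$, $\{1,3,4,5\}$, and $[5]$, respectively. Hence $(\nu_i)=(6,4,6,4,4)$, and the bank of partial observers has order $24$.

No sensor has an unobservable subspace of dimension above two, so $(\alpha_j)=(3,3,5,5,5,5)$ and $m=2$. By Theorem \ref{thm:main}, the least order of a regular estimator is $10$.

\subsection{Replicated Sensors}

Suppose that the plant is observable from one sensor, that all modes are slow, and that $p\ge n+2q$ copies of this sensor are installed. The bank of partial observers and the sliding window both hold $np$ numbers. They still hold $(2q+1)n$ numbers if all but $2q+1$ copies are discarded. Here every $\alpha_j$ equals $p$, so $m=1$ and $N^*=n+2q$. The matrix $A$ is nonderogatory, and Theorem \ref{thm:poly} gives polynomial-time decoding at order $2n+2q$.

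\subsection{A Plant for Which Constant Gains Do Not Suffice}

Let $A=\diag(2,3,4,5,6,7)$, $B=0$, $p=15$, and $q=4$. Split $\R^6$ into three coordinate planes $V_1,V_2,V_3$, and split the sensors into three groups of five. Each sensor in group $r$ measures the sum of the four coordinates outside $V_r$. Then $(\alpha_j)=(10,10,15,15,15,15)$, so $m=1$ and $N^*=14$.

Suppose that order $14$ were attained by a linear time-invariant observer with state matrix $F$ and with gain column $\ell_i$ for sensor $i$. Take $T$ and $E_i$ from the proof of Theorem \ref{thm:lower}, with $k\ge14$. Then $E_i$ is the smallest $F$-invariant subspace containing $\ell_i$. Correctability gives $\dim E_\Gamma\le8$ whenever $|\Gamma|=8$.

In the proof of Lemma \ref{lem:greedy} for $V_r$ and $J=J(V_r)$, this forces $g_1=\dots=g_8=1$. Thus $\dim E_i\le1$ for the ten sensors $i\in J$, while $\dim E_J\ge8+2$. Every sensor lies in some $J(V_r)$. Hence each $\ell_i$ is an eigenvector of $F$, with eigenvalue $\mu_i$, say.

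Any two sensors $i\ne j$ lie in a common set $J=J(V_r)$. For $x(0)\in V_r$, all sensors in $J$ have the same output $y(\cdot)$, so
\[
Tx(0)=\sum_{i'\in J}\ell_{i'}\sum_{l<k}\mu_{i'}^{k-1-l}y(l).
\]
If $\mu_i=\mu_j$, some nonzero $x(0)\in V_r$ makes the coefficients of both $\ell_i$ and $\ell_j$ vanish. Then $Tx(0)\in E_{J\setminus\{i,j\}}$, which contradicts correctability. So the $14\times14$ matrix $F$ would have $15$ distinct eigenvalues, which is impossible. For this plant, a linear observer of the least order must be time-varying.

%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{sec:con}
%%%%%%%%%%%%%%%%%%%%%%

For regular estimators and a fixed set of attacked sensors, the first security index of the slow modes decides whether resilient estimation at rate $\beta$ is possible. The whole hierarchy of indices gives the least order, $n_\beta+2qm$. A linear observer with periodic gains attains this order. Constant gains attain it generically, but not always. For nonderogatory dynamics, at most $n$ further states allow the subset search to be replaced by algebraic decoding.

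Two questions are not settled here: the least order with constant gains for an arbitrary plant, and the smallest $\kappa$ that is possible at order $N^*$.

\begin{thebibliography}{99}

\bibitem{Fawzi14}
H.~Fawzi, P.~Tabuada, and S.~Diggavi, ``Secure estimation and control for cyber-physical systems under adversarial attacks,'' {\em IEEE Trans. Autom. Control}, vol.~59, no.~6, 2014.

\bibitem{Shoukry16}
Y.~Shoukry and P.~Tabuada, ``Event-triggered state observers for sparse sensor noise/attacks,'' {\em IEEE Trans. Autom. Control}, vol.~61, no.~8, 2016.

\bibitem{Chong15}
M.~S. Chong, M.~Wakaiki, and J.~P. Hespanha, ``Observability of linear systems under adversarial attacks,'' in {\em Proc. Amer. Control Conf.}, 2015.

\bibitem{Lee19}
C.~Lee, H.~Shim, and Y.~Eun, ``On redundant observability: From security index to attack detection and resilient state estimation,'' {\em IEEE Trans. Autom. Control}, vol.~64, no.~2, 2019. Numbering follows arXiv:1805.02640.

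\bibitem{Nakahira18}
Y.~Nakahira and Y.~Mo, ``Attack-resilient $\mathcal H_2$, $\mathcal H_\infty$, and $\ell_1$ state estimator,'' {\em IEEE Trans. Autom. Control}, vol.~63, no.~12, 2018.

\bibitem{Lee22}
C.~Lee, ``Observability decomposition-based decentralized Kalman filter and its application to resilient state estimation under sensor attacks,'' {\em Sensors}, vol.~22, 2022.

\bibitem{JGLee20}
J.~G. Lee, J.~Kim, and H.~Shim, ``Fully distributed resilient state estimation based on distributed median solver,'' {\em IEEE Trans. Autom. Control}, vol.~65, no.~9, 2020.

\bibitem{Mao22}
Y.~Mao, A.~Mitra, S.~Sundaram, and P.~Tabuada, ``On the computational complexity of the secure state-reconstruction problem,'' {\em Automatica}, vol.~136, 2022.

\bibitem{Li23}
Z.~Li and Y.~Mo, ``Efficient secure state estimation against sparse integrity attack for regular linear system,'' {\em Int. J. Robust Nonlinear Control}, vol.~33, 2023.

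\bibitem{Kim25}
J.~Kim, J.~G. Lee, H.~Sandberg, and K.~H. Johansson, ``Complexity reduction for resilient state estimation of uniformly observable nonlinear systems,'' {\em IEEE Trans. Autom. Control}, vol.~70, no.~2, 2025.

\bibitem{An18}
L.~An and G.-H. Yang, ``Secure state estimation against sparse sensor attacks with adaptive switching mechanism,'' {\em IEEE Trans. Autom. Control}, vol.~63, no.~8, 2018.

\bibitem{Ma22}
R.~Ma and P.~Shi, ``Secure state estimation for cyber-physical systems under sparse data injection attacks: A switched counteraction approach,'' {\em Int. J. Control}, vol.~95, no.~4, 2022.

\bibitem{Wei91}
V.~K. Wei, ``Generalized Hamming weights for linear codes,'' {\em IEEE Trans. Inf. Theory}, vol.~37, no.~5, 1991.

\bibitem{Halbawi15}
W.~Halbawi, M.~Thill, and B.~Hassibi, ``Coding with constraints: Minimum distance bounds and systematic constructions,'' arXiv:1501.07556, 2015.

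\bibitem{Luenberger64}
D.~G. Luenberger, ``Observing the state of a linear system,'' {\em IEEE Trans. Mil. Electron.}, vol.~8, no.~2, 1964.

\bibitem{Rado42}
R.~Rado, ``A theorem on independence relations,'' {\em Quart. J. Math.}, vol.~13, 1942.

\bibitem{Lu08}
Y.~M. Lu and M.~N. Do, ``A theory for sampling signals from a union of subspaces,'' {\em IEEE Trans. Signal Process.}, vol.~56, no.~6, 2008.

\bibitem{Lovett18}
S.~Lovett, ``MDS matrices over small fields: A proof of the GM-MDS conjecture,'' in {\em Proc. IEEE FOCS}, 2018; arXiv:1803.02523.

\bibitem{Yildiz19}
H.~Yildiz and B.~Hassibi, ``Optimum linear codes with support-constrained generator matrices over small fields,'' {\em IEEE Trans. Inf. Theory}, vol.~65, no.~12, 2019.

\bibitem{Peterson60}
W.~W. Peterson, ``Encoding and error-correction procedures for the Bose--Chaudhuri codes,'' {\em IRE Trans. Inf. Theory}, vol.~6, no.~4, 1960.

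\bibitem{Oxley11}
J.~Oxley, {\em Matroid Theory}, 2nd~ed. Oxford Univ. Press, 2011.

\bibitem{Kirszbraun34}
M.~D. Kirszbraun, ``\"Uber die zusammenziehende und Lipschitzsche Transformationen,'' {\em Fund. Math.}, vol.~22, 1934.

\end{thebibliography}

\end{document}
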